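# The price of conditional validity in prediction-powered inference for spatial finite populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction-powered interval is conditionally valid if, for most realised populations, it attains nominal coverage over repeated label acquisition. The existing guarantee under spatial dependence and unknown inclusion probabilities assumes smooth target weights, a nugget and a vanishing sampling fraction. We determine what is needed for stationary Gaussian prediction errors with spectral decay exponent $a>d$ in dimension $d$, allowing zero nugget and nonvanishing sampling fractions. With $n$ expected labels and nugget variance $\sigma^2$, the optimal interval length has order $s=(n^{-a/d}+\sigma^2/n)^{1/2}$. Over classes of acquisition intensities defined by a modulus of continuity, the kriging interval is conditionally exact if and only if the modulus vanishes at distance $s^{2/a}$. Some interval of length $O_P(s)$ is conditionally valid if and only if the modulus at the label spacing $n^{-1/d}$, multiplied by an explicit variance ratio, vanishes. Without a nugget the two thresholds coincide, so conditional validity is either asymptotically free or unattainable at the optimal rate.

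*Keywords:* prediction-powered inference; conditional coverage; kriging; Bayesian quadrature; unknown inclusion probabilities.

## 1 Introduction

A predicted map can be corrected with a limited number of reference measurements to estimate a regression coefficient defined over all locations of a frame. This is the finite-population form of prediction-powered inference (Angelopoulos et al., 2023). The landscape is realised only once. An interval should therefore attain its nominal coverage when the labels are redrawn and the landscape is kept, even if the inclusion probabilities are unknown.

Shirota (2026) proves such a guarantee for calibrated residual regression with spatially dependent errors. It assumes that the coefficient loading divided by the acquisition intensity has Sobolev smoothness above $d/2$, that a nugget-like component keeps the sampling error at order $n^{-1/2}$, and that the sampling fraction vanishes. A vanishing nugget is explicitly left outside that theorem. The accompanying negative example concerns only a restricted class of dictionaries.

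Without a nugget, the best linear correction is kriging, or equivalently Bayesian quadrature. Its optimal rate at random nodes follows from Krieg and Sonnleitner (2024); see Mahsereci and Karvonen (2026, Theorem 5.7). Kriging intervals are exact on average over the field and are asymptotically unaffected by a fixed equivalent change of Gaussian law (Stein, 1999). Average coverage, however, need not hold for typical draws from a prior (Cox, 1993; Freedman, 1999). Limit theorems at rates faster than $n^{-1/2}$ use a smooth sampling density (Delyon and Portier, 2016), or a known one and $o(n^{1/2})$ control variates (Portier and Segers, 2019). Zhu and Li (2026) obtain coverage for Bayesian quadrature when evaluation noise dominates the bias.

We ask how much interval length must be given up to pass from average to conditional coverage when the acquisition intensity is unknown.

We obtain three results. First, Theorem 1 gives the exact condition under which nothing is given up. It covers every fixed continuous positive intensity, with or without a nugget or a vanishing sampling fraction. Second, Theorem 2 gives the exact condition under which a bounded factor suffices. Its lower bound applies to all intervals, including nonlinear and randomized ones. Third, Proposition 1 gives conditionally exact intervals at the optimal rate when the covariance is only partly known.

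## 2 The census target and the kriging correction

### 2.1 Frame, acquisition and error field

Let $U=\{0,\dots,m-1\}^d/m$ be a grid on the unit torus, with $m$ odd and $N=m^d$. Write $|x|$ for the periodic sup norm. For $h\in(\mathbb Z/m)^d$, let $|h|$ be the sup norm of its centred representative and $\chi_h(x)=e^{2\pi\mathrm i h\cdot x}$.

A fixed contrast of the census least-squares coefficients is a known function of the predictions plus
$$\theta=t^T\Delta,\qquad t=\ell/N,$$
where $\Delta$ is the vector of prediction errors and $\ell$ is the known loading vector. We assume $\max_x|\ell_x-\ell_\infty(x)|\to0$ for a Riemann integrable $\ell_\infty$ with $\int\ell_\infty^2>0$. Means and coordinate slopes qualify.

The labelled set is $S=\{x:R_x=1\}$. The $R_x$ are independent Bernoulli variables, independent of $\Delta$, with means $\pi_x=(n/N)\lambda_x$. Fix $0<\lambda_-<1<\lambda_+$ and $\bar\pi<1$, and let $n\to\infty$ with $\lambda_+n/N\le\bar\pi$. The unknown intensity belongs to
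$$\Lambda_N=\Big\{\lambda:\ N^{-1}\sum_x\lambda_x=1,\ \ \lambda_-\le\lambda_x\le\lambda_+,\ \ |\lambda_x-\lambda_y|\le\omega_N(|x-y|)\Big\}.$$
Here $\omega_N\le\lambda_+$ is concave and nondecreasing, with $\omega_N(0)=0$. The choice $\omega_N(r)=\lambda_+\min(1,mr)$ imposes no continuity.

The field is centred Gaussian with covariance $\Sigma=\Sigma_v+\sigma^2I$, where $\sigma=\sigma_N\ge0$ is bounded and
$$(\Sigma_v)_{xy}=\sum_h\gamma_h\chi_h(x-y),\qquad \gamma_h=\gamma_{-h}\asymp(1+|h|)^{-a},\qquad a>d.\tag{F}$$
No further regularity of $h\mapsto\gamma_h$ is assumed. This is the Fourier model of Shirota (2026, Corollary 1), taken centred and stationary with two-sided spectral bounds, but now allowing $\sigma=0$. It includes sampled periodic Matérn fields. Define
$$s^2=n^{-a/d}+\frac{\sigma^2}{n},\qquad \rho=\frac{n^{-a/d}+\sigma^2/N}{s^2}\in[n/N,1].$$

### 2.2 Kriging and conditional coverage

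Let $\hat\theta=\mathbb E(\theta\mid S,\Delta_S)$ and $V_S=\operatorname{Var}(\theta\mid S,\Delta_S)$. Neither depends on $\lambda$. The kriging interval
$$\mathcal C^{\rm kr}=[\hat\theta\pm z_{1-\alpha/2}V_S^{1/2}]$$
is the shortest with coverage $1-\alpha$ given the data. Its length has exact order $s$ (Lemmas S3 and S4).

An interval $\mathcal C$ may depend on $(S,\Delta_S)$, on independent randomization, and on every feature of the model except $\lambda$. Its conditional coverage is $c_\lambda(\Delta)=\mathbb P(\theta\in\mathcal C\mid\Delta)$. Call $\mathcal C$ *conditionally valid* if, for every $\epsilon>0$,
$$\sup_{\lambda\in\Lambda_N}\mathbb P\{c_\lambda(\Delta)<1-\alpha-\epsilon\}\to0.$$
Call it *conditionally exact* if $\sup_{\lambda\in\Lambda_N}\mathbb E|c_\lambda(\Delta)-(1-\alpha)|\to0$. Stochastic orders for the length $|\mathcal C|$ are uniform over $\Lambda_N$.

## 3 Two thresholds for conditional validity

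### 3.1 Optimal length and optimal rate

**Theorem 1 (Validity at the kriging length).** *The following are equivalent.*

1. *$\omega_N(s^{2/a})\to0$.*
2. *$\mathcal C^{\rm kr}$ is conditionally exact.*
3. *Some conditionally valid interval satisfies $|\mathcal C|\le\{1+o_P(1)\}|\mathcal C^{\rm kr}|$.*

When this condition fails, undersmoothing may still help. Let $w_S^\circ$ be the kriging weights computed with $\sigma^2$ replaced by $\min(\sigma^2,n^{1-a/d})$. Put
$$\mathcal C^\circ=\big[w_S^{\circ T}\Delta\pm z_{1-\alpha/2}\{(t-w_S^\circ)^T\Sigma(t-w_S^\circ)\}^{1/2}\big].$$

**Theorem 2 (Validity at the optimal rate).** *If $\rho\,\omega_N(n^{-1/d})\to0$, then $\mathcal C^\circ$ is conditionally exact and has length $O_P(s)$. Otherwise every conditionally valid interval satisfies*
$$\limsup_{N\to\infty}\ \sup_{\lambda\in\Lambda_N}\mathbb P(|\mathcal C|>Ls)\ge1-\alpha\qquad\text{for every }L<\infty.$$

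The order in this lower bound is sharp. By Markov's inequality, widening $\mathcal C^{\rm kr}$ by any diverging factor makes it conditionally valid. The next two statements follow by substitution.

**Corollary 1 (No nugget).** *Let $\sigma=0$. If $\omega_N(n^{-1/d})\to0$, kriging is conditionally exact, with length of order $n^{-a/(2d)}=o(n^{-1/2})$. Otherwise no interval of that order is conditionally valid.*

**Corollary 2 (No continuity).** *Over all intensities bounded between $\lambda_-$ and $\lambda_+$, conditional validity at length $O_P(s)$ is possible if and only if $n/N\to0$ and $\sigma^2n^{a/d-1}\to\infty$.*

All three possible prices occur. Take $d=2$, $a=3$, $\sigma=1$, $n\asymp N$ and $\omega_N(r)=\min(1,n^\beta r)$. Conditional validity is free for $\beta<1/3$. It costs a bounded factor for $1/3\le\beta<1/2$, and an unbounded factor for $\beta\ge1/2$.

### 3.2 A partly known covariance

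**Proposition 1.** *Assume $\omega_N(s^{2/a})\to0$, and compute kriging weights from (F).*

*(a) Suppose that, for an unknown $\varsigma>0$, the laws of $\Delta/\varsigma$ are contiguous to (F). Multiplying the half-length of $\mathcal C^{\rm kr}$ by $\hat\varsigma=(\Delta_S^T\Sigma_{SS}^{-1}\Delta_S/|S|)^{1/2}$ gives a conditionally exact interval.*

*(b) Suppose $n/N\to0$ and $\Delta\sim N(0,\Sigma^\dagger)$, where $\Sigma^\dagger$ is unknown and $c\Sigma\preceq\Sigma^\dagger\preceq C\Sigma$ for fixed $c,C>0$. Assign the labels independently and uniformly to a fixed number $J\ge2$ of groups. The convex hull of the $J$ group kriging estimates is conditionally exact at level $1-2^{1-J}$ and has length $O_P(s)$.*

Part (a) includes any mean function with bounded Sobolev norm of order $a/2$. Part (b) allows nonstationary fields. Its construction combines interpenetrating subsamples (Mahalanobis, 1946) with the hull interval of Kuchibhotla et al. (2024).

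### 3.3 Proof outline

**1. Compare two label sets.** Conditional exactness follows if the errors from two independent label sets are asymptotically uncorrelated under the field law. This is the second-moment device of Diaconis and Freedman (1984).

**2. Bound the influence of the labels.** The values of the information in all blocks of side $s^{2/a}$ have expected sum $O(s^2)$. Gaps in the sample could cost a logarithm here. We avoid this loss because the value of a block is independent of the labels inside it. The bound makes the error nearly translation invariant in law, and an influence inequality then rules out alignment with any fixed direction.

**3. Hide a change in the target.** Conditional validity survives bounded Cameron–Martin shifts of the field, even shifts that depend on $\lambda$. We construct one that moves $\theta$ by any prescribed multiple of $s$ and is almost invisible in the data. Coupled bumps in the intensity and the outcome come from Robins et al. (2009). We combine them with polynomial extrapolation to zero intensity, an idea used in support-size estimation (Wu and Yang, 2019).

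## 4 Discussion and scope

In model (F), the three hypotheses of the earlier guarantee can be traded against each other. Equicontinuity of the intensity removes the need for both the nugget and the vanishing sampling fraction. Those two conditions together remove the need for continuity, and neither does so alone.

The results require two-sided covariance bounds and a Gaussian or contiguous field law. They therefore do not contain the non-Gaussian results or the sandwich variance estimator of Shirota (2026). We give no rate for the coverage error and do not identify the best constant in the intermediate regime.

## Supplementary material: proofs

### S1 Notation and two reductions

Put $k=n^{1/d}$, $\kappa=s^{-2/a}$ and $M=\lceil a/2\rceil$. Then $\kappa\to\infty$, $\kappa\le k\le m$ and $\sigma^2/n\le\kappa^{-a}$. Positive constants $c,C$ do not depend on $N$ or $\lambda$. Uniform statements are proved along arbitrary sequences $\lambda\in\Lambda_N$. We write $\operatorname{avg}_z$ for the average over $z\in U$, and $T_yu=u(\cdot-y)$.

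Let $\hat b(h)=\sum_xb_x\overline{\chi_h(x)}$, $\tilde u=\hat u/N$ and $\tau_h=\gamma_h+\sigma^2/N$. Define
$$\|b\|_\Sigma^2=b^T\Sigma b=\sum_h\tau_h|\hat b(h)|^2,\qquad \|u\|_H^2=u^T\Sigma^{-1}u=\sum_h\frac{|\tilde u(h)|^2}{\tau_h},\qquad \|u\|_N^2=\frac{u^Tu}{N}.$$
Let $w_S(b)$ be the kriging weights for $b^T\Delta$, extended by zero off $S$. Put
$$e_S(b)=b-w_S(b),\qquad u_S(b)=\Sigma e_S(b),\qquad V_S(b)=\|e_S(b)\|_\Sigma^2.$$
An omitted argument means $b=t$, except in Lemma S3. By the normal equations, $u_S(b)$ is the $H$-orthogonal projection of $\Sigma b$ onto $Z_S=\{u:u|_S=0\}$. Hence
$$V_S(b)^{1/2}=\max\{b^Tu:u\in Z_S,\ \|u\|_H\le1\},\tag{1}$$
$$V_S(b)-V_{S'}(b)=\|u_S(b)-u_{S'}(b)\|_H^2=\|e_S(b)-e_{S'}(b)\|_\Sigma^2\qquad(S\subset S').\tag{2}$$

**Lemma S1.** *(a) Let $w_S$ be any weights depending only on $S$, with $e_S=t-w_S$ nonzero with probability tending to one. Suppose that, for an independent copy $S'$,*
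$$\frac{\langle e_S,e_{S'}\rangle_\Sigma}{\|e_S\|_\Sigma\|e_{S'}\|_\Sigma}=o_P(1).$$
*Then $[w_S^T\Delta\pm z_{1-\alpha/2}\|e_S\|_\Sigma]$ is conditionally exact.*

*(b) Let $\mathbb P_u$ be the joint law with field $\Delta+u$. If $\|u\|_H\le K$, then $\mathbb P_u(A)\le e^{K^2/2}\mathbb P(A)^{1/2}$ for every event $A$. A conditionally valid interval thus has $\mathbb P_u$-coverage at least $1-\alpha-o(1)$, uniformly over such $u$ and over $\Lambda_N$.*

*Proof.* Given $(S,S')$, the two standardized errors are bivariate normal with the displayed correlation. The first two moments of $c_\lambda(\Delta)$ therefore tend to $1-\alpha$ and $(1-\alpha)^2$.

In (b), the likelihood ratio has second moment $\exp\|u\|_H^2$. Apply Cauchy–Schwarz, and then take $A=\{c_\lambda<1-\alpha-\epsilon\}$. ∎

### S2 Localization

In S2 and S3 we use only $cn/N\le\pi_x\le\lambda_+n/N\le\bar\pi$ for some fixed $c>0$.

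Set $A_h=\tau_h^{-1}+s^{-2}\asymp\min\{(\kappa+|h|)^a,N/\sigma^2\}$ and define the dual norms
$$\|u\|_+^2=\sum_hA_h|\tilde u(h)|^2=\|u\|_H^2+s^{-2}\|u\|_N^2,\qquad \|b\|_-^2=\sum_hA_h^{-1}|\hat b(h)|^2.$$
Then $|b^Tu|\le\|b\|_-\|u\|_+$, and
$$\|b\|_-\le\|b\|_\Sigma,\qquad \|b\|_-\le s\|Nb\|_N,\qquad \|b\|_-^2\le C\kappa^{d-a}\Big(\sum_x|b_x|\Big)^2+C\sigma^2\sum_xb_x^2.\tag{3}$$
In particular $\|t\|_-\le Cs$.

Fix an integer $L_0>a+d$. For smooth $\psi$ supported in $[-3,3]^d$, let $[\psi]$ be its $C^{L_0}$ norm. Put $\psi_{z,r}(x)=\psi\{(x-z)/r\}$ for $1/\kappa\le r\le1/8$. Summation by parts gives $|\tilde\psi_{0,r}(h)|\le C[\psi]r^d(1+r|h|)^{-L_0}$.

Multiplication by $\chi_h$ has norm at most $C(1+|h|/\kappa)^{a/2}$ for both $\|\cdot\|_\pm$. Expand $\psi_{z,r}$ in characters. The triangle inequality and orthogonality in $z$, respectively, give
$$\|\psi_{z,r}b\|_\pm\le C[\psi]\|b\|_\pm,\qquad \operatorname{avg}_z\|\psi_{z,r}b\|_\pm^2\le C[\psi]^2r^d\|b\|_\pm^2.\tag{4}$$
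Taking $b\equiv1$ and using translation invariance,
$$\|\psi_{z,r}\|_+^2\le C[\psi]^2r^d\kappa^a.\tag{5}$$

Fix a smooth $\phi$ with values in $[0,1]$, equal to one on $[-2,2]^d$ and supported in $[-3,3]^d$. For a large constant $R_0$, let $r_i=2^iR_0/\kappa$. Let $I$ be the first index with $r_I>1/8$. For $0\le i<I$ put
$$Q_{z,i}=\{x\in U:|x-z|\le r_i\},\qquad \phi_{z,i}=\phi\{(\cdot-z)/r_i\},\qquad \mathcal N_{z,i}(u)=\min_P\|\phi_{z,i}(u-P)\|_+.$$
The minimum is over polynomials in $x-z$ of degree below $M$. At the last scale, set $Q_{z,I}=U$, $\phi_{z,I}\equiv1$ and $\mathcal N_{z,I}=\|\cdot\|_+$.

**Lemma S2.** *For $0\le i\le I$ the following hold.*

*(a) $\|\phi_{z,i}b\|_-\le C\|b\|_-$ and $\operatorname{avg}_z\|\phi_{z,i}b\|_-^2\le C^{i+1}\kappa^{-d}\|b\|_-^2$.*

*(b) $\mathcal N_{z,i}(u)^2\le C^{i+1}\|u\|_H^2$ and $\operatorname{avg}_z\mathcal N_{z,i}(u)^2\le C^{i+1}\kappa^{-d}\|u\|_H^2$.*

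*(c) There is an event $\mathcal G_{z,i}$ on which every $u$ vanishing on $S\setminus Q_{z,i}$ satisfies $\|\phi_{z,i}u\|_+\le C^{i+1}\mathcal N_{z,i}(u)$. For $i<I$ it is determined by $S\cap Q_{z,i+1}$ and fails with probability at most $Ce^{-c2^i}$. For $i=I$ it always holds.*

*Proof.* The case $i=I$ follows from $2^I\asymp\kappa$ and $\|u\|_+^2\le C\kappa^a\|u\|_H^2$. Let $i<I$ and $r=r_i$. Part (a) is (4).

For (b), split $u$ at frequency $1/r$. The high part has squared $+$ norm at most $C(\kappa r)^a\|u\|_H^2$, so (4) handles it. From the low part subtract its Taylor polynomial of degree $M-1$ at $z$. After multiplication by $\phi_{z,i}$, the remainder is
$$\sum_{|h|\le1/r}\tilde u(h)\chi_h(z)\,\psi^h_{z,r},\qquad [\psi^h]\le C(r|h|)^M.$$
In this range $\tau_h\le C(1+|h|)^{-a}$. Hence (5) gives $\tau_h\|\psi^h_{z,r}\|_+^2\le Cr^d(\kappa r)^a$. Cauchy–Schwarz over the $O(r^{-d})$ frequencies proves the first bound. Translating by $-z$ and using orthogonality of the $\chi_h(z)$ proves the second.

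For (c), choose a finite set in $(1,2)^d$ whose values determine polynomials of degree below $M$. Surround its points by cubes in $(1,2)^d$. If these are small enough, the coefficients of such a polynomial are bounded by a constant times its largest absolute average under arbitrary probability measures on the cubes, one per cube.

For large $R_0$, the image of each cube under $y\mapsto z+ry$ contains at least $cNr^d$ sites. Let $\mathcal G_{z,i}$ require each image to contain at least half its expected number of labels. Chernoff's inequality gives the probability bound, since $nr^d\ge2^i$.

On this event, let $b$ be the uniform probability vector on the labels of one image. By (3),
$$\|b\|_-^2\le C\{\kappa^{d-a}+\sigma^2/(nr^d)\}\le C\kappa^{d-a}.$$
If $P$ attains $\mathcal N_{z,i}(u)$, then $b^TP=-b^T\{\phi_{z,i}(u-P)\}$. The coefficients of $P$ in $(x-z)/r$ are therefore at most $C\kappa^{(d-a)/2}\mathcal N_{z,i}(u)$. Now (5) gives $\|\phi_{z,i}P\|_+\le C(\kappa r)^{d/2}\mathcal N_{z,i}(u)$. ∎

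### S3 Kriging variance and the influence of labels

For $B\subset U$, define the value of the information in $B$ by
$$D_B(b)=V_{S\setminus B}(b)-V_{S\cup B}(b).$$
It increases with $B$ and is independent of $S\cap B$.

Fix $b$ and suppress it in $u_S,w_S,V_S,D_B$. Write
$$D_{z,i}=D_{Q_{z,i}},\qquad \mathcal E_{z,i}=\mathcal N_{z,i}(u_S)^2+\|\phi_{z,i}w_S\|_-^2.$$
Let $p_{-1}=p_0=1$. For $i\ge1$ let $p_i=\min(1,Ce^{-c2^i})$ be the failure bound in Lemma S2. For a sufficiently large constant $C_1$, put
$$\Psi_z^2=\sum_{i=0}^IC_1^{i+1}p_{i-1}\,\mathbb E\mathcal E_{z,i}.$$

**Lemma S3.** *For every $b$:*

*(a) $\mathbb EV_S\le C\|b\|_-^2$.*

*(b) $\mathbb ED_{z,0}\le\Psi_z^2$ and $\operatorname{avg}_z\Psi_z^2\le C\kappa^{-d}\|b\|_-^2$.*

*(c) $\mathbb E\|u_S\|_N^2\le Cs^2\|b\|_-^2$.*

*(d) Suppose $S,S'$ are coupled independently across sites, with $\mathbb P(x\in S\triangle S')\le\epsilon n/N$ for all $x$ and $\epsilon$ small. Then $\mathbb E\|e_S(b)-e_{S'}(b)\|_\Sigma^2\le C\epsilon\|b\|_-^2$.*

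Part (a) uses polynomial reproduction at a random local scale, as in Krieg and Sonnleitner (2024).

*Proof.* (a) Let $i_z$ be the least $i\ge1$ for which $\mathcal G_{z,i}$ holds. Then $\mathbb P(i_z=i)\le p_{i-1}$. The function $\operatorname{avg}_z\phi_{z,0}$ is a constant of order $\kappa^{-d}$, and $\phi_{z,i_z}=1$ on the support of $\phi_{z,0}$. For $u\in Z_S$ with $\|u\|_H\le1$, Lemma S2 and Cauchy–Schwarz give
$$\begin{aligned}|b^Tu|&\le C\kappa^d\operatorname{avg}_z\|\phi_{z,0}b\|_-\|\phi_{z,i_z}u\|_+\\&\le\sum_iC^{i+1}\big\{\kappa^d\operatorname{avg}_z\mathbf 1(i_z=i)\|\phi_{z,0}b\|_-^2\big\}^{1/2}.\end{aligned}$$
The last expression is free of $u$. Its $L^2$ norm is at most $\sum_iC^{i+1}p_{i-1}^{1/2}\|b\|_-\le C\|b\|_-$. Apply (1).

(b) Write $Q=Q_{z,i}$ and work on $\mathcal G_{z,i}$. Since $(1-\phi_{z,i})u_S\in Z_{S\cup Q}$,
$$\|u_S-u_{S\cup Q}\|_H\le\|\phi_{z,i}u_S\|_H\le C^{i+1}\mathcal N_{z,i}(u_S).$$
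Next, $u'=u_{S\setminus Q}-u_S$ vanishes on $S\setminus Q$. Lemma S2(b,c) therefore gives
$$\|u'\|_H^2=\langle u',\Sigma b-u_S\rangle_H=w_S^Tu'=(\phi_{z,i}w_S)^T(\phi_{z,i}u')\le C^{i+1}\|\phi_{z,i}w_S\|_-\|u'\|_H.$$
By (2), $D_{z,i}\le C_1^{i+1}\mathcal E_{z,i}$ on $\mathcal G_{z,i}$.

Off this event use $D_{z,i}\le D_{z,i+1}$. The right side is independent of $\mathcal G_{z,i}$, so
$$\mathbb ED_{z,i}\le C_1^{i+1}\mathbb E\mathcal E_{z,i}+p_i\,\mathbb ED_{z,i+1},$$
with no last term when $i=I$. Iteration gives $\mathbb ED_{z,0}\le\Psi_z^2$.

Also $\|w_S\|_-\le\|b\|_-+V_S^{1/2}$. Thus (a) and Lemma S2 give $\operatorname{avg}_z\mathbb E\mathcal E_{z,i}\le C^{i+1}\kappa^{-d}\|b\|_-^2$, which proves (b). Iterating from index $i$ also gives
$$\operatorname{avg}_z\mathbb ED_{z,i}\le C^{i+1}\kappa^{-d}\|b\|_-^2.\tag{6}$$

(c) Take $Q=Q_{z,0}$. The function $u_S-u_{S\cup Q}$ lies in $Z_S$, agrees with $u_S$ on $Q$, and has squared $H$ norm at most $D_{z,0}$. Lemma S2(b,c) gives
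$$s^{-2}\|\mathbf 1_Qu_S\|_N^2\le C^{i_z+1}D_{z,0}.$$
For $i\ge2$ the event $\{i_z=i\}$ lies in $\mathcal G_{z,i-1}^c$, which is independent of $D_{z,i}$. The expectation of the right side is therefore at most $\sum_iC^{i+1}p_{i-1}\mathbb ED_{z,i}$. Average over $z$ and use (6).

(d) We first show that
$$\frac nN\sum_x\mathbb ED_{\{x\}}\le C\|b\|_-^2.\tag{7}$$
If $\sigma^2/n\le k^{-a}$, then $\kappa^d\asymp n$, and (7) follows from $D_{\{x\}}\le D_{x,0}$ and (6).

Otherwise $\sigma^2\ge ns^2/2$. The event $\{x\notin S\}$ is independent of $D_{\{x\}}$ and has probability at least $1-\bar\pi$. On it, Gaussian conditioning gives
$$D_{\{x\}}=\frac{u_S(x)^2}{\operatorname{Var}(\Delta_x\mid S,\Delta_S)}\le\frac{u_S(x)^2}{\sigma^2}.$$
Now (7) follows from (c).

As a function of the inclusion probabilities, $\mathbb EV_S$ has partial derivatives $-\mathbb ED_{\{x\}}$. Integrate (7) along the segment from the probabilities of $S\cap S'$ to those of $S$. This gives $\mathbb E(V_{S\cap S'}-V_S)\le C\epsilon\|b\|_-^2$. The same holds for $S'$, and (2) completes the proof. ∎

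We next construct bumps at the label spacing. After changing the sign of $\ell$ if necessary, there is a fixed cube $Q_*$ on which $\ell_x\ge c$ for large $N$. Choose order $n$ pairs of sites $z_j,z_j'$ such that all the cubes of radius $6/k$ around them are disjoint and lie in $Q_*$. Put $\varphi_j=\phi\{k(\cdot-z_j)\}$. Then $t^T\varphi_j\asymp1/n$, and
$$\Big\|\sum_jq_j\varphi_j\Big\|_H^2\le\frac{C}{\rho s^2n}\sum_jq_j^2.\tag{8}$$
Indeed, $\tau_h^{-1}\le C(\rho s^2)^{-1}(1+|h|/k)^{2M}$. The $M$th difference quotients of the $\varphi_j$ are $O(k^M)$, with boundedly overlapping supports of $O(N/n)$ sites. Parseval's identity gives (8).

**Lemma S4.** *With probability tending to one, $V_S(t)\ge cs^2$.*

*Proof.* The supports of the $\varphi_j$ are independently unlabelled, each with probability at least $c$. Using the sum of the unlabelled bumps in (1), together with (8), gives $V_S\ge c\rho s^2\ge ck^{-a}$.

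If $\sigma>0$, take a fixed smooth nonnegative bump $\varphi_*$ in $Q_*$ and put $u_x=(1-R_x)\varphi_*(x)$. With probability tending to one, $t^Tu\ge c$ and $\|u\|_H\le C+C\sqrt n/\sigma$. Hence also $V_S\ge c\sigma^2/n$. ∎

### S4 Sufficiency

The next lemma is a real-valued form of the influence theorem of Bourgain et al. (1992), proved by their reduction to binary variables.

**Lemma S5.** *Let $F$ be a function of finitely many independent finite-valued variables, with $|F|\le1$. Let $o_j$ be the expected oscillation of $F$ in the $j$th variable, the others being held fixed. If $\max_jo_j\le\epsilon<1/2$, then*
$$\operatorname{Var}F\le\frac{C\sum_jo_j}{\log(1/\epsilon)}.$$

*Proof.* By approximating and splitting atoms, assume that each variable is uniform on $\{0,\dots,2^L-1\}$. Sort the values of $F$ increasingly along each coordinate in turn.

Sorting preserves the law of $F$ and pointwise inequalities between functions. It therefore preserves monotonicity in the other coordinates. Applying the same fact to the maximum and minimum of $F$ over coordinate $j$ shows that it does not increase any $o_j$. Thus we may assume that $F$ is monotone.

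Write each variable in binary, and let $\partial F$ denote the change caused by flipping one digit. For the digit of weight $2^l$ in variable $j$, monotonicity gives $\|\partial F\|_1\le2^{l+1-L}o_j$. These numbers are at most $\epsilon$ and sum to at most $2\sum_jo_j$. Talagrand's (1994, Theorem 1.5) inequality on the uniform discrete cube states that
$$\operatorname{Var}F\le C\sum_{\text{digits}}\frac{\|\partial F\|_2^2}{\log(e\|\partial F\|_2/\|\partial F\|_1)}.$$
Put $y=\|\partial F\|_1$, so that $\|\partial F\|_2^2\le2y$. If $\|\partial F\|_2^2\le y^{3/2}$, the summand is at most $y\sqrt\epsilon$. Otherwise it is at most $8y/\log(1/\epsilon)$. ∎

**Lemma S6.** *If $\omega_N(1/\kappa)\to0$, then $\sup_{\|u\|_H\le1}\mathbb E|e_S^Tu|=o(s)$. The same holds if all $\pi_x$ are divided by a fixed integer.*

*Proof.* Write $u=\Sigma g$ with $\|g\|_\Sigma\le1$, and put
$$F=e_S^Tu/s=\langle e_S(t),e_S(g)\rangle_\Sigma/s.$$
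Lemma S3(a) gives $\mathbb EF^2\le C$. All bounds below are uniform in $g$.

*Step 1: approximate invariance.* Fix $K\ge1$ and a grid vector $y$ with $|y|\le K/\kappa$. The inclusion probabilities of $S+y$ and $S$ differ by at most $(n/N)K\omega_N(1/\kappa)$. Couple $S+y$ sitewise with a set $S'$ distributed as $S$.

Stationarity gives $T_ye_S(t)=e_{S+y}(T_yt)$. Riemann integrability and (3) give $\|T_yt-t\|_-=o(s)$. By Lemma S3(a,d), uniformly in $y$,
$$\mathbb E\|T_ye_S-e_{S'}\|_\Sigma^2=o(s^2).\tag{9}$$

*Step 2: the mean.* Let $\bar g$ be the average of $T_yg$ over $|y|\le K/\kappa$. By (9) and Lemma S3(a),
$$|\mathbb EF|\le s^{-1}|\mathbb E\langle e_S(t),e_S(\bar g)\rangle_\Sigma|+o(1)\le C\|\bar g\|_-+o(1).$$
For $|h|\ge\kappa K^{-1/2}$, the averaging multiplies $\hat g(h)$ by a factor of modulus at most $\kappa/(K|h|)\le K^{-1/2}$. For the remaining $h$ and large $N$, we have $\tau_hA_h\ge cK^{a/2}$. Hence $\|\bar g\|_-^2\le C(K^{-1}+K^{-a/2})$. Since $K$ is arbitrary, $\mathbb EF\to0$.

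*Step 3: no block is influential.* Take $b=t$ in $\Psi_z$. This quantity is a seminorm of the random pair $(u_S,w_S)$. By Lemma S2 the seminorm is bounded by $C\{\mathbb E(\|u_S\|_H^2+\|w_S\|_-^2)\}^{1/2}$. It is unchanged when the pair and $z$ are translated together.

Therefore (9) and $\|T_yt-t\|_-=o(s)$ imply $|\Psi_{z+y}-\Psi_z|=o(s)$, uniformly over $z$ and $|y|\le K/\kappa$. Lemma S3(b) gives $\min_{|y|\le K/\kappa}\Psi_{z+y}^2\le Cs^2K^{-d}$ for every $z$. Thus $\max_z\Psi_z=o(s)$.

*Step 4: concentration.* Partition $U$ into boxes $B$ with sides between $r_0/4$ and $r_0$, and regard the sets $S\cap B$ as independent variables. Since $B\subset Q_{z,0}$ for all $z\in B$, Lemma S3(b) and Step 3 give
$$\sum_B\mathbb ED_B(t)\le Cs^2,\qquad \sum_B\mathbb ED_B(g)\le C,\qquad \max_B\mathbb ED_B(t)=o(s^2).$$
Orthogonality of nested projections gives
$$s\{F(S)-F(S\cup B)\}=\langle u_S(t)-u_{S\cup B}(t),\,u_S(g)-u_{S\cup B}(g)\rangle_H.$$
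The oscillation of $F$ in block $B$ is consequently at most $2\{D_B(t)D_B(g)\}^{1/2}/s$. By Cauchy–Schwarz, $\sum_Bo_B\le C$ and $\max_Bo_B\to0$.

Lemma S5 shows that the truncation of $F$ to any fixed interval $[-L,L]$ has vanishing variance. Truncation changes $F$ by at most $C/L$ in $L^1$. Together with Step 2, this gives $\mathbb E|F|\to0$. ∎

**Proof of Theorem 1, (1)⇒(2)⇒(3).** Condition on an independent copy $S'$ and apply Lemma S6 to $u=\Sigma e_{S'}/\|e_{S'}\|_\Sigma$. With Lemma S4, this verifies the hypothesis of Lemma S1(a). The second implication is immediate. ∎

**Proof of Theorem 2, sufficiency.** The working covariance $\Sigma^\circ$ satisfies (F), has squared error scale of order $k^{-a}$, and obeys $\Sigma\preceq s^2k^a\Sigma^\circ$. For $e_S^\circ=t-w_S^\circ$, Lemma S3(a) therefore gives $\mathbb E\|e_S^\circ\|_\Sigma^2\le Cs^2$. Lemma S4 gives $\|e_S^\circ\|_\Sigma^2\ge V_S\ge cs^2$ with probability tending to one. By passing to subsequences, it suffices to treat two cases.

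Suppose $\omega_N(1/k)\to0$. A function with $\|u\|_H\le1$ has working norm at most $sk^{a/2}$. Lemma S6 in the working model gives $\mathbb E|e_S^{\circ T}u|=o(s)$, and Lemma S1(a) applies as before.

Suppose $\rho\to0$. Then $n/N\to0$, and both $\mathbb E\,e_S^{\circ T}\Sigma_ve_S^\circ$ and $\sigma^2t^Tt$ are $o(s^2)$. Hence
$$\langle e_S^\circ,e_{S'}^\circ\rangle_\Sigma=\sigma^2w_S^{\circ T}w_{S'}^\circ+o_P(s^2).$$
Independence gives $\sigma^2\mathbb E\sum_{x\in S'}(w^\circ_{S,x})^2\le C(n/N)s^2$. By Cauchy–Schwarz the displayed inner product is $o_P(s^2)$, so Lemma S1(a) applies again. ∎

**Proof of Proposition 1.** (a) By equivariance take $\varsigma=1$. Under (F), $|S|\hat\varsigma^2$ is chi-squared with $|S|$ degrees of freedom given $S$. The coverage indicator therefore differs from that of $\mathcal C^{\rm kr}$ with probability $o(1)$. So the conditional coverage converges in probability to $1-\alpha$, and contiguity preserves this convergence.

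(b) Each group is a Bernoulli sample with probabilities $\pi_x/J$. Since $\|\Sigma^\dagger b\|_H^2\le Cb^T\Sigma^\dagger b$, Lemmas S4 and S6 show that the errors of two independent groups have field correlation $o_P(1)$.

Now take two groups from the same sample. The second can be coupled with a copy independent of the first, with sitewise mismatch probability $2(\pi_x/J)^2=o(n/N)$. By Lemma S3(d), their correlation is also $o_P(1)$.

Given two independent repetitions of acquisition and grouping, the $2J$ errors are thus jointly centred Gaussian with correlations $o_P(1)$. A hull misses $\theta$ exactly when its $J$ errors share a sign. The first two moments of the conditional coverage therefore tend to $1-2^{1-J}$ and its square. Lemma S3(a) bounds the length. ∎

### S5 The lower bound for all intervals

We prove the second assertion of Theorem 2. Pass to a subsequence on which $\rho\ge c$ and $\omega_N(1/k)\ge c$.

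*Step 1: a random intensity.* With the sites chosen before (8), put
$$\psi_j=\phi\{k(\cdot-z_j)/2\}-\phi\{k(\cdot-z_j')/2\},\qquad \lambda=1+\sum_j\zeta_j\psi_j,$$
where the $\zeta_j$ are independent and uniform on $[-\delta,\delta]$. Each $\psi_j$ sums to zero and equals one on the support of $\varphi_j$. Moreover $|\lambda_x-\lambda_y|\le C\delta\min(1,k|x-y|)$. Concavity of $\omega_N$ gives $\lambda\in\Lambda_N$ for a small fixed $\delta$.

In this section probabilities also average over the $\zeta_j$. Let $O_j$ indicate that the support of $\varphi_j$ contains a label.

*Step 2: extrapolation to zero intensity.* We claim that for every $\epsilon>0$ there is a polynomial $q$, not depending on $N$, such that
$$\mathbb Eq(\zeta_j)=1,\qquad \mathbb E\bar\eta_j^2\le\epsilon,\qquad\text{where }\eta_j=q(\zeta_j)O_j,\quad\bar\eta_j=\mathbb E(\eta_j\mid S).\tag{10}$$

Let $\mathbb E_0$ refer to uniform acquisition with probability $\pi_0=n/N$. Relative to that law, the labels in the support of $\psi_j$ have likelihood ratio
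$$\mathcal L(\zeta)=\prod_x\Big\{1+\zeta\psi_j(x)\frac{R_x-\pi_0}{1-\pi_0}\Big\}=\sum_{l\ge0}\zeta^l\mathcal L_l.$$
The $\mathcal L_l$ are elementary symmetric polynomials in independent centred variables of bounded total variance. They are therefore orthogonal under $\mathbb E_0$, with $\mathbb E_0\mathcal L_l^2\le C^l/l!$. Also $\mathcal L(-1)=0$ whenever $O_j=1$.

Let $P_l$ be the orthonormal Legendre polynomials for the law of $\zeta_j$, and set $q(\zeta)=\sum_{l\le G}P_l(-1)P_l(\zeta)$. Then $\mathbb E\{q(\zeta_j)\zeta_j^l\}=(-1)^l$ for $l\le G$. The usual bounds on Legendre polynomials give
$$\bar q:=\max_{[-\delta,\delta]}|q|\le(G+1)^2(2/\delta)^G.$$
On $\{O_j=1\}$, subtracting $\mathcal L(-1)$ yields
$$\frac1{2\delta}\int_{-\delta}^{\delta}q\mathcal L=\sum_{l>G}\big[\mathbb E\{q(\zeta_j)\zeta_j^l\}-(-1)^l\big]\mathcal L_l.$$
Bayes' formula now gives
$$\mathbb E\bar\eta_j^2\le\bar q\,\mathbb E|\bar\eta_j|=\bar q\,\mathbb E_0\Big|\frac{O_j}{2\delta}\int_{-\delta}^{\delta}q\mathcal L\Big|\le\bar q(\bar q+1)\Big(\sum_{l>G}\frac{C^l}{l!}\Big)^{1/2}.$$
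This tends to zero as $G\to\infty$, which proves (10).

*Step 3: an almost invisible shift.* Fix $T>0$ and $\epsilon\le1/4$. Consider
$$\Delta^*=\Delta+Ts\sum_jq(\zeta_j)\varphi_j,\qquad \Delta'=\Delta+Ts\sum_j\eta_j\varphi_j.$$
These fields agree on $S$. By (8), the shift defining $\Delta^*$ has $H$ norm at most $CT\bar q$. Apply Lemma S1(b) for each value of $(\zeta_j)$. A conditionally valid interval computed from $(S,\Delta^*_S)$ then covers $t^T\Delta^*$ with probability at least $1-\alpha-o(1)$.

Given $S$, the $\eta_j$ are independent. The chi-squared divergence of the conditional law of $\Delta'$ from $N(0,\Sigma)$ equals
$$\mathbb E\{\exp(T^2\eta^T\Gamma\eta')\mid S\}-1,\qquad \Gamma_{jl}=s^2\langle\varphi_j,\varphi_l\rangle_H,$$
where $\eta'$ is a conditionally independent copy. By (8), $\|\Gamma\|_{\rm op}\le C/n$.

The variable $\eta^T\Gamma\eta'$ is thus bounded by $C\bar q^2$ and has conditional variance at most $C\bar q^4/n$. Its conditional mean is at most $Cn^{-1}\sum_j\bar\eta_j^2$. The $\bar\eta_j$ are independent and bounded, so (10) bounds this mean by $C\epsilon+o_P(1)$. It follows that the laws of $(S,\Delta')$ and $(S,\Delta)$ are within total variation distance
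$$(e^{CT^2\epsilon}-1)^{1/2}+o(1),$$
where $C$ does not depend on $q$.

*Step 4: the target moves.* We have $t^T\Delta^*=t^T\Delta'+TsW$, where
$$W=\sum_jq(\zeta_j)(1-O_j)\,t^T\varphi_j.$$
Independence gives $W=\mathbb EW+o_P(1)$. By (10), $\mathbb E\{q(\zeta_j)(1-O_j)\}\ge1-\sqrt\epsilon$. Hence $\mathbb EW\ge c_0$ for a constant $c_0>0$ not depending on $q$. Combining this with Step 3 gives, under the unshifted field,
$$\mathbb P\{\operatorname{dist}(\theta+Ts\,\mathbb EW,\ \mathcal C)\le s\}\ge1-\alpha-(e^{CT^2\epsilon}-1)^{1/2}-o(1).$$

Apply this with the same $q$ at $T_l=l(L+3)/c_0$, for $l=1,\dots,K$. An interval of length at most $Ls$ lies within $s$ of at most one of these $K$ points. Summing over $l$ gives
$$\mathbb P(|\mathcal C|>Ls)\ge1-\alpha-K^{-1}-(e^{CT_K^2\epsilon}-1)^{1/2}-o(1).$$
The left side is an average over intensities in $\Lambda_N$. Let $N\to\infty$, then $\epsilon\to0$, then $K\to\infty$. ∎

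### S6 Necessity at the kriging length

We prove (3)⇒(1) in Theorem 1. Suppose that $\mathcal C$ satisfies statement 3 and that $\omega_N(1/\kappa)\ge c$ along a subsequence.

If $\kappa\asymp k$ along a further subsequence, then $\rho$ and $\omega_N(1/k)$ are bounded below there. This contradicts Theorem 2. We may therefore assume $\kappa/k\to0$, so that $\sigma^2/n\sim\kappa^{-a}$.

*Step 1: a direction aligned with the kriging error.* Put $\varpi(x)=\cos(2\pi\lceil\kappa\rceil x_1)$ and $\lambda=1+\delta\varpi$. This intensity lies in $\Lambda_N$ for a small fixed $\delta>0$. Choose a fixed real trigonometric polynomial $P$ with $\int\ell_\infty P\ne0$, and define
$$g_0=\frac{P\varpi}{\lambda},\qquad g_1=\frac{n}{N\sigma^2}\Sigma_v(P\varpi),\qquad \eta=\frac n{\sigma^2}\Sigma_ve_S.$$
The function $g_0$ is bounded, with $M$th derivatives $O(\kappa^M)$. The function $g_1$ has boundedly many frequencies, all of order $\kappa$, with bounded coefficients. Hence $u^*=s(g_0+g_1)$ satisfies $\|u^*\|_H\le C$.

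The normal equations give $e_{S,x}=-\eta_x/n$ on $S$, while $e_{S,x}=\ell_x/N$ off $S$. Therefore
$$e_S^T(g_0+g_1)=N^{-1}\sum_x(1-R_x)\ell_xg_0(x)-b^T\eta,\qquad b_x=\frac{(R_x-\pi_x)g_0(x)}{n}.$$
Since $\kappa\to\infty$ and $\kappa/m\to0$, the first term converges in probability to
$$\int\ell_\infty P\cdot\int_0^1\frac{\cos2\pi y}{1+\delta\cos2\pi y}\,dy\ne0.$$

For the second term, $\mathbb E|\hat b(h)|^2\le C/n$. Also $\tilde\eta(h)=(n/\sigma^2)\gamma_h\hat e_S(h)$, so Lemma S3(a,c) gives
$$\sum_h(\kappa+|h|)^a|\tilde\eta(h)|^2\le C\kappa^{2a}\{V_S+\kappa^a\|u_S\|_N^2\}=O_P(\kappa^a).$$
Cauchy–Schwarz and $\sum_h(\kappa+|h|)^{-a}\le C\kappa^{d-a}$ yield $|b^T\eta|^2=O_P(\kappa^d/n)=o_P(1)$. Thus $|e_S^Tu^*|\ge cs$ with probability tending to one.

*Step 2: contradiction.* Given the data and any randomization, $\theta\sim N(\hat\theta,V_S)$. The length bound makes the coverage of $\mathcal C$ given the data at most $1-\alpha+o_P(1)$. Conditional validity makes its mean at least $1-\alpha-o(1)$. It therefore converges in probability to $1-\alpha$.

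Consequently, for a constant $C_\alpha$, we have $\mathcal C\subset[\hat\theta\pm C_\alpha V_S^{1/2}]$ with probability tending to one. By Lemma S1(b), this inclusion persists under the shift $Tu^*$ for every fixed $T$.

Under that shift, the kriging error is $e_S^T\Delta+Te_S^Tu^*$. Since $\mathbb EV_S\le Cs^2$, Step 1 and Markov's inequality bound the limiting coverage by $C/T^2$. For large $T$ this contradicts Lemma S1(b). ∎
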